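\documentclass[12pt,a4paper,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sS}{\mathsf{S}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Concentration thresholds for bipartite optimization]{Concentration thresholds for random Euclidean bipartite optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine all sequences of exponents $p=p_n\ge1$ for which the optimal $p$--cost of bipartite matching, or of the bipartite traveling salesperson problem, on two uniform $n$--samples in $[0,1]^d$, $d\ge3$, is concentrated. There are two thresholds. The ratio of the cost to its mean tends to one if and only if $2^p=o(n(\log n)^{d-1})$. The cost is asymptotically deterministic if and only if $p\le(2+o(1))\log n$, and for $p\sim\tau\log n$ with $\tau>2$ it has a stable limit law of index $2/\tau$. We also compute the cost for large $p$. In particular, the limiting matching constant is $2\omega_d^{-p/d}\,\Gamma(1+p/d)(1+O(p^{2-d}))$. The proofs rest on the construction of one matching, and one tour, that is asymptotically optimal for all large exponents at once.
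\end{abstract}

\maketitle

\section{Introduction and overview}

Let $(X_i)_{i=1}^n$ and $(Y_i)_{i=1}^n$ be independent uniform points of $[0,1]^d$, $d\ge3$, called red and blue respectively. We consider two classes of \emph{admissible} graphs on these points, indexed by their degree $k$.
\begin{itemize}[leftmargin=2.5em]
\item Bipartite matching ($k=1$): the perfect matchings between red and blue points.
\item Bipartite traveling salesperson problem, or TSP ($k=2$): the Hamiltonian cycles along which the colours alternate.
\end{itemize}
For $p\ge1$, let $\cC^p$ be the minimum of $\sum_{e\in F}|e|^p$ over admissible graphs $F$.

D'Achille, Mattesini and Trevisan \cite{DMT} proved that both costs are self-averaging when $p<d^2/2$. They asked whether this threshold is intrinsic, and named concentration for arbitrary $p$ as the central open problem. Goldman, Koch and Trevisan \cite{GKT} have since treated every fixed $p\ge2$ for matching on the torus. There must nevertheless be a threshold if $p$ may depend on $n$, because for very large $p$ a single edge carries the cost. In this paper we locate it and describe the cost on both sides.

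\subsection{Main results and proof strategy (informal)}
Write $\omega_d$ for the volume of the unit ball and $\log$ for the natural logarithm. For both problems and every sequence $p=p_n\ge1$, we show that
\[
\frac{\cC^p}{\EE[\cC^p]}\to1\text{ in probability}
\quad\Longleftrightarrow\quad
p-\log_2n-(d-1)\log_2\log n\to-\infty .
\]
When $p/\log n\to\tau$ there are three phases, whose boundaries do not depend on $d$.
\begin{enumerate}[leftmargin=2.5em]
\item For $\tau<1/\log2$, the cost comes from the bulk of the cube and is self-averaging.
\item For $1/\log2<\tau<2$, the cost is still asymptotically deterministic, but it comes from the two-dimensional faces. Its mean is larger by a power of $n$, and is due to rare configurations at the corners.
\item For $\tau>2$, a few edges carry the cost, which has a stable limit law of index $2/\tau$.
\end{enumerate}
The normalisations, and the crossover at the first threshold, are explicit; see Theorems~\ref{thm:asym} and~\ref{thm:thresholds}. The value $\log_2n$ has a simple origin. A point in a corner sees a fraction $2^{-d}$ of each ball around it. Its distance to the other colour is therefore doubled, and the resulting weight $2^p$ competes with the $n$ points of the bulk.

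We also obtain information on fixed exponents. For matching, the limit $\beta_{p,d}=\lim_n n^{p/d-1}\EE[\cC^p]$ exists for all $d\ge3$ and $p\ge1$ \cite{GT21}, by a subadditivity argument that does not give its value. Theorem~\ref{thm:nn} yields
\begin{equation}\label{eq:beta}
\beta_{p,d}=2\,\omega_d^{-p/d}\,\Gamma(1+p/d)\bigl(1+O(p^{2-d})\bigr)\qquad(p\to\infty).
\end{equation}

All of this comes from an admissible graph in which, at every large scale, almost all long edges join a point to one of its $k$ nearest neighbours of the other colour. Its construction has two parts.

\paragraph{(A) \emph{Probabilistic input: isolated points are the likeliest obstruction.}}
At unit density, a region of volume $a$ holds more red points than a region of volume $b>a$ holds blue ones with probability at most $\exp(-(\sqrt b-\sqrt a)^2)$. Take the second region to be the $r$--neighbourhood of the first. By the Brunn--Minkowski inequality, when $d\ge3$ the quantity $\sqrt b-\sqrt a$ is smallest if the first region is a point. Other violations of Hall's condition turn out to be rarer.

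\paragraph{(B) \emph{Geometric step: repairing a reference graph at all scales.}}
We start from a graph whose edge lengths have tail $e^{-ct^d}$, with a poor constant $c$. We enclose its long edges in disjoint boxes, and rebuild each box at a scale where isolated points are essentially the only obstruction.

\subsection{Relation with the $p\to q$ transfer principle}
It is conjectured in \cite{DMT} that the $p$--optimal matching has $q$--cost of optimal order for all $q>p$. This is proved in \cite{GKT} for $p\ge2$, on the torus and up to logarithmic factors. Theorem~\ref{thm:nn} has a similar flavour: one graph has expected $q$--cost within a factor $1+O(q^{2-d})$ of the optimum, for all $q\le n^{1/5}$. That graph need not be an optimiser, however, and we neither use nor prove the conjecture.

\subsection{Related literature and context}
Concentration for $p<d$ is in \cite{GT24}, and the fluctuations of the quadratic matching cost on the torus are studied in \cite{Feng,FM}. Like \cite{DMT,GKT}, these works keep $p$ fixed. Transports and matchings with tail $e^{-ct^d}$ in dimension $d\ge3$ are known from \cite{Ta,HPPS,MT}, and the order of the minimax matching length from \cite{SY}. As the constants there are not sharp, such bounds determine the cost only up to a factor $C^p$. At our thresholds this is a power of $n$.

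Our reference graph uses the dyadic scheme of Ajtai, Koml\'os and Tusn\'ady \cite{AKT}, with a local analysis in the spirit of Mark\'o and Tim\'ar \cite{MT}. It is turned into a tour as in \cite{CCDM,DMT}. Building Hamiltonian cycles from a grid of cells, with sparse regions treated separately, is the method of \cite{BBKMW,MPW} for one colour. The merging of boxes is borrowed from bootstrap percolation \cite{AL}, and Lemma~\ref{lem:bounded} derives short augmenting paths from expansion as in \cite{LN}. The role of low-dimensional faces in extreme nearest-neighbour distances is classical \cite{DH,Pe}. The passage from a law of large numbers to stable laws is that of the random energy model \cite{De,BKL,BBM}.

\subsection{Extensions and open problems}
The thresholds depend on the shape of the domain. On the flat torus we expect both to lie at $p\sim d\log n$, and we leave other domains and the monopartite TSP aside. Below the second threshold we prove a law of large numbers but do not identify the fluctuations. The analogy with \cite{BKL} suggests a further transition there, from Gaussian to stable behaviour.

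\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:nn} constructs the graph and compares the cost with a nearest-neighbour sum. Section~\ref{sec:thr} derives the asymptotics and the thresholds.

\section{Nearest-neighbour approximation for matching and TSP}\label{sec:nn}

We dilate by $L=n^{1/d}$, so that the points lie in $Q=[0,L]^d$ and the optimal cost becomes $\sC_p=n^{p/d}\cC^p$. For $H\subset Q$ we write $|H|$ for its volume, $X(H)$ and $Y(H)$ for its numbers of red and blue points, and $H^t=\{u\in Q:\dist(u,H)\le t\}$. Constants $c,C$ depend only on $d$ unless indicated, and $n$ is large. We ignore the null event that two distances coincide or that a point lies on the boundary of a cube of one of our fixed grids. By \emph{Chernoff's bound} we mean Markov's inequality combined with
\[
\EE\exp\Bigl(\sum_i f(X_i)+\sum_i g(Y_i)\Bigr)\le\exp\int_Q(e^f+e^g-2).
\]

For a sample point $v$, let $\rho_i(v)$ be its distance to the $i$th nearest point of the other colour. A \emph{nearest-neighbour edge} joins some $v$ to one of its $k$ nearest points of the other colour. Set
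\[
\sS_p=\sum_v\sum_{i=1}^k\rho_i(v)^p,\qquad I_i(t)=\#\{v:\rho_i(v)>t\},\qquad\Lambda(t)=\EE[I_k(t)],\qquad T=n^{1/(4d)}.
\]

\begin{theorem}[\textsc{One graph for all large exponents}]\label{thm:nn}
Let $d\ge3$ and $k\in\{1,2\}$. For all large $n$ there is an admissible graph $F$, depending only on the points, with the following properties.
\begin{enumerate}[label=\rm(\roman*),leftmargin=2.5em]
\item Let $E(t)$ be the number of edges of $F$ that are longer than $t$ and are not nearest-neighbour edges. Then $\EE[E(t)]\le Ct^{-d(d-2)}\Lambda(t)$ for $0<t\le T$.
\item For $1\le p\le n^{1/5}$,
\[
\EE|\sC_p-\sS_p|+\EE\Bigl[\sum_{e\in F}|e|^p-\sC_p\Bigr]\le Cp^{2-d}\,\EE[\sS_p].
\]
\end{enumerate}
\end{theorem}

The variable $\omega_d\rho_i(X_1)^d$ has uniformly exponential tails and converges in law to a Gamma variable of shape $i$. For fixed $p$ we thus have $\EE[\sS_p]/n\to2\omega_d^{-p/d}\sum_{i\le k}\Gamma(i+p/d)$, and (ii) gives \eqref{eq:beta}. For the TSP it gives the corresponding estimate of the lower and upper limits.

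\subsection{Isolated and crowded points}
For $0\le j\le d$ put
\[
V_j(t)=2^{-j}\omega_dt^d,\qquad G(t)=\sum_{j=0}^dL^{d-j}\,t^{-(d-1)j}e^{-V_j(t)}.
\]

\begin{lemma}[Volume of neighbourhoods]\label{lem:vol}
Let $H\subset Q$ be compact and $x\in H$. Take $j$ mutually orthogonal facets of $Q$ which include all facets within distance $t$ of $H$, and let $h$ be the sum of their distances to $x$. Then
\[
|H^t|^{1/d}\ge|H|^{1/d}+V_j(t)^{1/d},\qquad |H^t|\ge V_j(t)+ct^{d-1}\min\{t,\diam H+h\}.
\]
\end{lemma}

\begin{proof}
Let $\tilde H$ be the union of the $2^j$ images of $H$ under reflections in these facets. Its $t$--neighbourhood in $\R^d$ has volume $2^j|H^t|$, so the first bound is the Brunn--Minkowski inequality. That neighbourhood also contains two balls of radius $t$ whose centres are at distance $\diam\tilde H\ge c(\diam H+h)$. This gives the second bound.
\end{proof}

If $1\le t\le2T$, and $j(x)$, $h(x)$ refer to the facets whose distance to $x$ is at most a fixed multiple of $t$, then
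\begin{equation}\label{eq:int}
\int_Q\exp\bigl(-V_{j(x)}(t)-ct^{d-1}h(x)\bigr)\,dx\le CG(t).
\end{equation}

\begin{lemma}[Isolated points]\label{lem:iso}
For $1\le t\le2T$ and $i\in\{1,2\}$ we have $\EE[I_i(t)]\asymp t^{d(i-1)}G(t)$. If moreover $t\to\infty$, then $\Lambda(t)\sim\sum_{j=0}^d\Lambda_j(t)$, where
\[
\Lambda_j(t)=2\binom dj\Bigl(\frac{2^j}{\omega_{d-1}t^{d-1}}\Bigr)^jL^{d-j}\,V_j(t)^{k-1}e^{-V_j(t)}.
\]
\end{lemma}

\begin{proof}
Let $x$ be within distance $t$ of exactly $j$ facets, at distances $h_1,\dots,h_j$ with sum $h$, and put $a=|\{x\}^t|$. Then $a-V_j(t)\asymp t^{d-1}h$, and $a-V_j(t)\sim2^{1-j}\omega_{d-1}t^{d-1}h$ as $h/t\to0$. Since $a^2=o(n)$, a point at $x$ has $\rho_i>t$ with probability $(1+o(1))(1+(i-1)a)e^{-a}$. There are two colours and $2^j\binom dj$ faces of codimension $j$. Integrate in the variables $t^{d-1}h_1,\dots,t^{d-1}h_j$ and use dominated convergence.
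\end{proof}

Let $\delta\in(0,1/25]$ be a constant, to be fixed in Lemma~\ref{lem:reg}. Call a point \emph{$t$--crowded} if it belongs to a set $A$ of $m\ge2$ points of one colour such that $\diam A\le\delta t$ and $A^t$ contains at most $k(m-1)$ points of the other colour.

\begin{lemma}[Crowded points]\label{lem:crowd}
For $1\le t\le T$, the expected number of $t$--crowded points is at most $Ct^{-d(d-2)}\Lambda(t)$.
\end{lemma}

\begin{proof}
Let $x$ be red and $t$--crowded. Let $x'$ be the point of $A$ farthest from $x$, and $u=|x-x'|\le\delta t$. Given $x$ and $x'$, take a grid of cubes of diameter $\zeta u$, where $\zeta=\zeta(d)<1$ is small. Let $H$ be the part in $Q$ of the union of the cubes that meet $A$. There are boundedly many possibilities for $H$. With $H'=H^{t-\zeta u}\subset A^t$, and $X'$ counting the red points other than $x,x'$, we have
\begin{equation}\label{eq:crowd}
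Y(H')\le k\,(X'(H)+1).
\end{equation}

Fix $x,x'$ and $H$. Let $j$ and $h$ refer to the facets within distance $2t$ of $x$, and put $V=V_j(t)$ and $\sigma=(|H|/V)^{1/d}+\zeta u/t$. Then $\sigma\le5u/t\le1/5$. Lemma~\ref{lem:vol} and Bernoulli's inequality give
\[
|H'|\ge V(1+d\sigma-2d\zeta u/t),\qquad|H'|\ge V(1-d\zeta u/t)+ct^{d-1}(u+h).
\]
Average these with weights $5/6$ and $1/6$. As $d\ge3$, for small $\zeta$ we get
\[
|H'|\ge V(1+\tfrac52\sigma)+ct^{d-1}(u+h).
\]
Also $|H|\sigma^{-k}\le V\sigma^{d-k}\le V\sigma$, and $(1-\sigma)(1+\frac52\sigma)\ge1+\sigma$. By Chernoff's bound with parameter $\log(1/\sigma)$, the probability of \eqref{eq:crowd} is therefore at most
\[
\sigma^{-k}\exp\bigl(|H|\sigma^{-k}-(1-\sigma)|H'|\bigr)\le C(t/u)^k\exp\bigl(-V-ct^{d-1}(u+h)\bigr).
\]
Sum over $H$, integrate over $x'$, and integrate over $x$ using \eqref{eq:int}. The result is at most $Ct^{d(k+1-d)}G(t)$, and Lemma~\ref{lem:iso} concludes the proof.
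\end{proof}

\subsection{A reference graph}
For a dyadic subcube $D$ of $Q$, of side $s_D$, let $\Delta_D$ be the larger of $|X(D)/s_D^d-1|$ and $|Y(D)/s_D^d-1|$. With a large constant $C_0=C_0(d)$, define
\[
w_D=s_D\min\{1,2\Delta_D\}^{4/5},\qquad W(u)=C_0\max\Bigl\{1,\sup_{D:\,\dist(u,D)\le C_0s_D}w_D\Bigr\}.
\]
If $w_D>t$, then $s_D>t$ and $\Delta_D>\frac12(t/s_D)^{5/4}$. For distinct dyadic cubes $D_1,\dots,D_m$ of the same side $s>t$, Chernoff's bound thus gives
\begin{equation}\label{eq:wtail}
\PP(w_{D_1}>t,\dots,w_{D_m}>t)\le\Bigl(4\exp\bigl(-\tfrac1{16}t^d\sqrt{s/t}\bigr)\Bigr)^m.
\end{equation}
The factor $4$ counts the choices of a colour and a sign. In particular $\PP(\sup W>t)\le Cne^{-ct^d}$. From now on we identify edges with segments.

\begin{lemma}[Reference graph]\label{lem:ref}
For a suitable $C_0$ the following hold.
\begin{enumerate}[label=\rm(\roman*),leftmargin=2.5em]
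\item An axis-parallel cube $H\subset Q$ whose side is at least $W(u)$ for some $u\in H$ contains at least $c|H|$ points of each colour.
\item For each colour, $Q$ can be partitioned into sets of volume one, one for each point $v$ of that colour, with the set of $v$ contained in $B(v,W(v))$.
\item There is an admissible graph $F_0$ such that $|e|\le W(u)$ for all $e\in F_0$ and $u\in e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w(u)$ be the supremum of $1$ and of the $w_D$ with $\dist(u,D)\le4\sqrt d\,s_D$, so that $W\ge C_0w$. Then
\begin{equation}\label{eq:bal}
\Delta_D\le\tfrac12\bigl(w(u)/s_D\bigr)^{5/4}\le\tfrac14\qquad\text{if }s_D\ge2w(u)\text{ and }\dist(u,D)\le4\sqrt d\,s_D.
\end{equation}
This proves (i), because $H$ contains a dyadic cube of at least a quarter of its side.

For (ii), take the red colour and bisect $Q$ repeatedly, cycling through the coordinates. To each resulting box $D$ we attach a box $D^*$ of volume $X(D)$. We set $Q^*=Q$, and when $D$ is halved we cut $D^*$ in the same direction, in proportion to the red counts of the halves. Each red point $x$ is eventually alone in its box, and receives the attached box.

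Write $w=w(x)$ and follow the dyadic cubes containing $x$. By \eqref{eq:bal}, the cuts leading from side $2s$ to side $s\ge2w$ have proportions $\frac12+O((w/s)^{5/4})$, all within $[\frac38,\frac58]$. Multiplying these, the attached box at side $s$ has sides $s(1+O((w/s)^{5/4}))$. Its offset from the dyadic cube therefore changes by $O(w^{5/4}s^{-1/4})$ in this step. These changes sum to $O(w)$. Hence the box of $x$ lies within $Cw(x)$ of $x$, which is also trivially true if $2w>L$. This gives (ii).

By Hall's theorem there is a perfect matching in which matched points have intersecting boxes. Its edges satisfy $|x-y|\le C(w(x)+w(y))$. For $k=1$ this is $F_0$. For $k=2$, number the red points along a Hilbert curve, which traverses the dyadic cubes of each generation one at a time, with consecutive cubes adjacent. By \eqref{eq:bal}, $|x_i-x_{i\pm1}|\le Cw(x_i)$. Arrange them in the cyclic order $x_1,x_3,x_5,\dots,x_4,x_2$, and insert after each one its blue partner.

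In both cases every edge $e$ lies in a ball $B(v,C_1w(v))$, with $C_1=C_1(d)$. Either $w(v)=1$, or $w(v)=w_D\le s_D$ for a cube $D$ within distance $(C_1+4\sqrt d)s_D$ of every $u\in e$. Thus (iii) holds when $C_0\ge2C_1+4\sqrt d$.
\end{proof}

\subsection{Hall's condition in a ball}
We choose constants, all depending only on $d$, in the following order. First comes a small $\delta$, and $\theta=\delta^{5/4}$. Next we take $\eta\le\delta$ such that
\begin{equation}\label{eq:eta}
(1-\eta)(1-5\eta)^d(1+\theta/4)>1,
\end{equation}
and put $\epsilon=\eta/(40\sqrt d)$. Then come a large $N$, a large $K_0$, the number $K=8\sqrt d\,N(2+4K_0)$, and finally a large integer $r_0$.

For an integer $r\in[r_0,L/(10K)]$, divide $Q$ into congruent cubes, called \emph{cells}, of diameter between $\eta r/2$ and $\eta r$. Set operations on unions of cells are understood cell by cell. For such a union $A$, let $A^+$ be the union of the cells at distance at most $r$ from $A$. Thus $A^r\subset A^+\subset A^{(1+\eta)r}$. A union of cells is \emph{small} if it is empty or has diameter at most $\delta r$.

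For $z\in Q\cap\mathbb Z^d$, put $B=B(z,Kr)\cap Q$. The pair $(z,r)$ is \emph{regular} if the following two conditions hold.
\begin{enumerate}[label=(R\arabic*),leftmargin=3.2em]
\item The set $B\cap\{W>\epsilon r\}$ can be covered by $N$ balls of radius $r$. Every ball of radius $r$ that meets $B$ contains at most $Nr^d$ points.
\item Possibly after exchanging the colours, there is a small $Z\subset B\cap\{W>r/\sqrt d\}$ such that, for all nonempty unions of cells $A\subset B\setminus Z$ and $A'\subset B$,
\[
Y(A^+)\ge X(A)+X(Z)+r,\qquad X(A'^+\setminus Z)\ge Y(A')+r.
\]
\end{enumerate}
The point of the next lemma is that irregular pairs are exponentially rarer than isolated points.

\begin{lemma}[Regular pairs]\label{lem:reg}
If $\delta$ is small enough, there is $N$, independent of $K$, such that for $r_0$ large enough
\[
\PP\bigl((z,r)\text{ is not regular}\bigr)\le e^{-(1+\theta/4)V}.
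\]
Here $V=V_j(r)$, and $j$ is the number of facets within distance $2Kr$ of $z$.
\end{lemma}

\begin{proof}
We begin with (R1). Put $t=\epsilon r/C_0$. For each side $s>t$, at most $C_K$ dyadic cubes lie within distance $C_0s$ of $B$. By \eqref{eq:wtail} there is $M=M(\epsilon,d)$ such that the following holds outside an event of probability $C_Ke^{-2\omega_dr^d}$. Among these cubes, none of side larger than $Mt$ has $w_D>t$, and fewer than $M$ of each smaller side do. The $C_0s_D$--neighbourhoods of those that do cover $B\cap\{W>\epsilon r\}$, and they can be covered by $N(\epsilon,d)$ balls of radius $r$. For the second part of (R1), apply Chernoff's bound to $C_K$ balls of radius $2r$, and increase $N$. So (R1) fails with probability at most $C_Ke^{-2V}$.

For (R2), let $A$ range over the nonempty unions of cells in $B$, let $Z,Z'$ range over the small ones, and $D,D'$ over single cells in $B$. Consider the following events, and the same events with the colours exchanged:
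\begin{enumerate}[label=(E\arabic*),leftmargin=3.2em]
\item $\theta V\le Y(A^+\setminus Z')\le X(A\cup Z)+r$;
\item $Y(D^+\cup D'^+)\le2\theta V$, where $\diam(D\cup D')>\delta r$;
\item $Y(D^+)+X(D'^+\setminus Z)\le2\theta V$.
\end{enumerate}
Their number is bounded independently of $r$.

Small sets have volume at most $(2\delta)^dV$. By Lemma~\ref{lem:vol}, the counts in (E2) and (E3) have mean at least $(1+c\delta)V$. Chernoff's bound with parameter $\log(1/\theta)$ bounds their probabilities by
\[
\exp\bigl(-(1-\theta)(1+c\delta)V+2\theta\log(1/\theta)V\bigr)\le e^{-(1+\theta)V},
\]
because $\theta\log(1/\theta)=o(\delta)$.

For (E1), write $|A|=s^dV$, and let $\mathsf x$ and $\mathsf y$ be the red and blue counts involved. Then $\EE\mathsf x\le aV$ and $\EE\mathsf y\ge bV$, with $a=s^d+(2\delta)^d$ and $b=(1+s)^d-(2\delta)^d$. Suppose first that $s\ge\delta$. Since $(1+s)^{d/2}-s^{d/2}$ increases with $s$ and $d\ge3$,
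\[
\sqrt b-\sqrt a\ge(1+\delta)^{d/2}-C\delta^{d/2}\ge1+\delta .
\]
Chernoff's bound with $e^\lambda=\sqrt{b/a}\le C_\delta$ gives $\PP(\mathsf y\le\mathsf x+r)\le e^{\lambda r-(1+\delta)^2V}$. Suppose now that $s<\delta$, and take $e^\lambda=\delta^{-d/2}$. On (E1) we have $\lambda(\mathsf x+r-\mathsf y)+(\mathsf x+r-\theta V)\ge0$. The probability is therefore at most
\[
e^{(\lambda+1)r}\exp\Bigl(V\bigl[ae^{\lambda+1}-b(1-e^{-\lambda})-\theta\bigr]\Bigr)\le e^{(\lambda+1)r}e^{-(1+\theta-C\delta^{d/2})V}.
\]
As $\delta^{d/2}=o(\theta)$, each of the events has probability at most $e^{C_\delta r-(1+\theta/2)V}$. For large $r_0$, it remains only to show that (R2) holds when none of them occurs.

By (E3) with $Z=\varnothing$, we may assume after exchanging colours that $X(D^+)\ge\theta V$ for all cells $D\subset B$. Let $Z$ be the union of the cells $D\subset B$ with $Y(D^+)<\theta V$. It is small by (E2). Lemma~\ref{lem:ref}(i), applied to cubes of side $r/\sqrt d$, shows that $W>r/\sqrt d$ on $Z$ if $\theta$ is small. For $A\subset B\setminus Z$ we have $Y(A^+)\ge\theta V$, so the failure of (E1) gives the first inequality in (R2). We also have $X(A'^+\setminus Z)\ge\theta V$, by assumption if $Z=\varnothing$ and by (E3) otherwise. The failure of (E1) with exchanged colours gives the second inequality.
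\end{proof}

\subsection{Local repair}
We need a connected version of Hall's theorem.

\begin{lemma}\label{lem:hall}
Consider a bipartite graph on $m$ nodes with nonnegative integer weights, each side having total weight $\Sigma\ge r>m^2$. Suppose that every independent set meeting both sides has weight at most $\Sigma-r$. Then its edges support a multigraph whose degrees are the weights, and in which the nodes of positive weight form one component.
\end{lemma}

\begin{proof}
Call a node heavy if its weight is at least $m$. The neighbours of any node have total weight at least $r$, so one of them is heavy. Suppose the heavy nodes split into two nonempty groups with no edge between them. Each group then meets both sides. Pairing one side of each group with the opposite side of the other gives two independent sets of total weight at least $2\Sigma-m^2$, which is impossible.

So the heavy nodes induce a connected graph. Take a spanning tree of it, and attach every other node of positive weight as a leaf. Subtract the degrees in this tree from the weights. The new weights are nonnegative, with total $\Sigma'\ge\Sigma-m$ on each side, and no independent set weighs more than $\Sigma'$. Replace each node by as many copies as its new weight. K\"onig's theorem gives a perfect matching of the copies, and we add the tree to it.
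\end{proof}

The scale at which we repair near a location $u\in Q$ is
\[
R(u)=\max\Bigl\{r_0,\ \max_{(z,r)\text{ not regular}}\Bigl(r+2-\frac\eta K|u-z|\Bigr)\Bigr\}.
\]

\begin{lemma}[Repair]\label{lem:repair}
Suppose that $\max R\le L/(10K)$. Then there is an admissible graph $F$ in which every edge $e$ is a nearest-neighbour edge, or has an endpoint $v$ that is $t$--crowded for all $t$ with $(1+4\eta)R(v)\le t<|e|$.
\end{lemma}

The second alternative holds vacuously when $|e|\le(1+4\eta)R(v)$.

\begin{proof}
\emph{Step 1: disjoint boxes.}
Let $\cB=\{u\in Q:W(u)>2\epsilon R(u)\}$. To each $u\in Q$ associate the pair $(z,r)$ where $r=\lfloor R(u)\rfloor$ and $z$ is a point of $Q\cap\mathbb Z^d$ nearest to $u$. This pair is regular, since otherwise $R(u)>r+1$. The function $R$ is $(\eta/K)$--Lipschitz, so on the corresponding ball $B$ we have
\begin{equation}\label{eq:onB}
\frac{1+2\eta}{1+4\eta}\,r\le R\le2r,\qquad W>\epsilon r\ \text{ on }B\cap\cB,\qquad W\le4\epsilon r\ \text{ on }B\setminus\cB.
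\end{equation}

Choose finitely many \emph{seeds} in $\cB$ such that every point of $\cB$ is within distance one of a seed. Start from the cubes $u+[-K_0R(u),K_0R(u)]^d$ around the seeds. As long as two boxes intersect, replace them by the smallest axis-parallel box containing both. Each coordinate projection of a box is always covered by the projections of the cubes of its seeds.

We claim that every box $P$ has a seed $u$ with $\diam P\le KR(u)/8$. This is true at the start. After a merger, $\diam P\le KR(u)/4$ for one of the seeds, so $P\subset B(z,Kr/2)$ for its pair $(z,r)$. By (R1) and \eqref{eq:onB}, the seeds of $P$ lie in $N$ balls of radius $r$ and have $R\le2r$. Hence the sides of $P$ are at most $N(2+4K_0)r$, and the claim follows from the choice of $K$.

The final boxes are disjoint and cover $\cB$. Fix one of them, $P$, with its pair $(z,r)$. The \emph{depth} of a location is its distance to $\R^d\setminus P$. Each point of $\cB\cap P$ is within distance one of a seed whose cube meets $P$, hence lies in $P$. So all points of $\cB\cap P$ have depth at least $K_0r/3$.

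Let $\Omega$ be the union of the cells, at scale $r$, that are contained in $P$. Let $F_\Omega$ be the set of edges of $F_0$ contained in $\Omega$. We treat the boxes one after another, each time replacing $F_\Omega$ by other edges in $\Omega$ while keeping the graph admissible. An edge of $F_0$ that is never replaced contains some $u\notin\cB$. Its length is then at most $2\epsilon R(u)$, so it meets the requirement of the lemma.

We record two facts. The constants $c_1,N_1,N_2,N_3$ below do not depend on $K_0$.
\begin{enumerate}[label=(\alph*),leftmargin=2.5em]
\item An edge of $F_0$ that meets $P$ and is longer than $4\epsilon r$ lies in $\cB\cap P$. Indeed, its part in $P$ lies in $\cB$ by \eqref{eq:onB}, so it cannot reach $\partial P$. Consequently, sample points of depth at least $r$ have degree $k$ in $F_\Omega$.
\item By (R1), $\cB\cap P$ contains at most $N^2r^d$ sample points and meets at most $N_1$ cells. Call the other cells of $\Omega$ \emph{good}. A good cell contains at least $c_1r^d$ points of each colour and at least $c_1r^d$ edges of $F_0$. To see this, apply Lemma~\ref{lem:ref}(i) and (iii) in the concentric cube of half the side.
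\end{enumerate}
Name the colours as in (R2). The set $Z$ is small and lies in $\cB$, so it is either contained in $\cB\cap P$ or disjoint from $P$. In the second case we replace it by $\varnothing$. The inequalities in (R2) remain true for $A,A'\subset\Omega$.

\medskip
\emph{Step 2: the red points of $Z$.}
Give each red point of $Z$ a set of $k$ \emph{slots}. The \emph{targets} are all the blue points and, if $k=2$, one extra target at distance zero from every slot. Assign the slots injectively to targets so that the list of distances, in decreasing order, is lexicographically minimal. Join each red point of $Z$ to its blue targets. If a slot of $v$ holds the extra target, also join $v$ to one of its two nearest blue points, different from the target of its other slot.

Call this graph $F_Z$. The red points of $Z$ have degree $k$ in it. Blue points have degree at most one, except possibly one of degree two when $k=2$. So $F_Z$ is a forest. It has at most $2N^2r^d$ edges, and each partner of $v$ is among its $2N^2r^d$ nearest blue points. By (b) these lie within distance $N_2r$ of $v$. For large $K_0$, all vertices of $F_Z$ thus have depth at least $K_0r/4$.

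Suppose a slot of $v$ holds a blue point $y$, at distance $\ell$, which is not among the $k$ nearest to $v$. Explore from this slot, passing from a slot to any target at distance less than $\ell$, and from a target to the slot holding it. We reach neither $y$ nor a free target. Otherwise, shifting the assignment along the path would remove the distance $\ell$ and create only smaller ones.

Let $A$ be the set of the $m$ red points that own a reached slot. At most $km-1$ targets are reached, and for $k=2$ the extra target is one of them. So at most $k(m-1)$ blue points are at distance less than $\ell$ from $A$. There are at least $k$ such points, whence $m\ge2$. Thus $v$ is $t$--crowded for $r\le t<\ell$. By \eqref{eq:onB}, all edges of $F_Z$ meet the requirement of the lemma.

\medskip
\emph{Step 3: a cut condition.}
For a sample point $v\in\Omega$ put $f(v)=\deg_{F_\Omega}v-\deg_{F_Z}v\ge0$. Write $f_X(A)$ and $f_Y(A)$ for the sums of $f$ over the red and the blue points of $A\cap\Omega$. Let $\Sigma=f_X(\Omega)=f_Y(\Omega)$; by (b), $\Sigma\ge r$ for large $K_0$. We claim that
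\begin{equation}\label{eq:cut}
f_X(A)+f_Y(A')\le\Sigma-r
\end{equation}
whenever $A\subset\Omega\setminus Z$ and $A'\subset\Omega$ are nonempty unions of cells with $\dist(A,A')>r$.

We may assume $A'=\Omega\setminus A^+$, and then the claim reads $f_Y(A^+)-f_X(A)\ge r$. Let $J=\Omega\setminus(A\cup A')$. By (a), an edge of $F_\Omega$ with red end in $A$ has its blue end in $A^+$, unless it lies in $\cB\cap P$. The edges inside a cell of $J$ have their blue end in $A^+$ and their red end outside $A$. Allowing also for $F_Z$, we get
\begin{equation}\label{eq:gain}
f_Y(A^+)-f_X(A)\ge c_1r^d\,\#\{\text{good cells of }J\}-4N^2r^d .
\end{equation}
So we may assume that $J$ has at most $N_3$ cells. For large $K_0$ there is then $b\in[10r,K_0r/5]$ such that the shell $\{u\in Q:|\operatorname{depth}(u)-b|\le3r\}$ avoids $J$.

This shell is connected. Indeed it is a union of slabs of a box, one or two in each coordinate direction because the sides of $P$ are shorter than $L$, and slabs in different directions intersect. Hence the shell lies in $A$ or in $A'$.

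Suppose it lies in $A'$. Then $A$ splits into a part $A_1$ of larger depth and a part $A_2$ of smaller depth, and $A_1^+$ and $A_2^+$ are disjoint. If $A_1\ne\varnothing$, then (a) and (R2) give
\[
f_Y(A_1^+)\ge kY(A_1^+)-kX(Z)\ge f_X(A_1)+r.
\]
If $A_2\ne\varnothing$, then $(A_2^+\cap\Omega)\setminus A_2$ contains a cell, since $\Omega$ is a box. Moreover $A_2^+\cap\Omega$ meets neither $\cB$ nor the vertices of $F_Z$. The count behind \eqref{eq:gain} therefore has no loss term, and $f_Y(A_2^+)\ge f_X(A_2)+c_1r^d$. Adding the two parts proves \eqref{eq:cut}.

If the shell lies in $A$, split $A'$ in the same way and use the second inequality of (R2). This gives $f_X(A'^+)\ge f_Y(A')+r$. As $A$ and $A'^+$ are disjoint, \eqref{eq:cut} follows again.

\medskip
\emph{Step 4: the new edges.}
Form a bipartite graph with a red node for each cell of $\Omega\setminus Z$ and a blue node for each cell of $\Omega$. Give them the weights $f_X$ and $f_Y$, and join nodes whose cells are at distance at most $r$. The number of nodes is bounded independently of $r$. By \eqref{eq:cut}, Lemma~\ref{lem:hall} applies once $r_0$ is large.

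Lift the resulting multigraph to the sample points: distribute the edge ends at each node among the points of that colour and cell, so that $v$ receives $f(v)$ of them. The new edges have length at most $(1+2\eta)r$, which suffices by \eqref{eq:onB}. Replacing $F_\Omega$ by $F_Z$ and the new edges preserves all degrees. This finishes the case $k=1$.

For $k=2$, choose a lift for which the whole graph has the fewest cycles. Suppose two new edges $uv$ and $u'v'$, with $u,u'$ in the same node, lie on different cycles. Replacing them by $u'v$ and $uv'$ gives another lift and merges the two cycles, which is impossible. Since the multigraph is connected, all new edges therefore lie on one cycle.

Any other cycle would use only retained edges and edges of $F_Z$. The retained edges form a proper subgraph of a Hamiltonian cycle, and by (a) they touch no vertex of the forest $F_Z$. So there is no other cycle, and the graph is admissible.
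\end{proof}

\subsection{Proof of Theorem \ref{thm:nn}}

\begin{proof}
Take $F$ from Lemma~\ref{lem:repair} if $\max R\le L/(10K)$, and $F=F_0$ otherwise. By Lemma~\ref{lem:reg} the second case has probability at most $e^{-cn}$. It is negligible in (i), because
\begin{equation}\label{eq:lowL}
\Lambda(t)\ge cn\,e^{-\omega_dt^d}\qquad(t\le T).
\end{equation}
This bound also proves (i) for bounded $t$, since $E(t)\le2n$. Let $t$ be large. In the first case,
\[
E(t)\le k\,\#\{v:v\text{ is $t$--crowded}\}+k\,\#\{v:(1+4\eta)R(v)>t\}.
\]
Lemma~\ref{lem:crowd} bounds the first term. A point counted in the second lies within distance $Cr$ of $z$, for an irregular pair $(z,r)$ with $r\ge(1-5\eta)t$. By H\"older's inequality, each pair contributes at most $Cr^d\,\PP((z,r)\text{ is not regular})^{1-\eta}$ to the expectation. At most $CL^{d-j}r^j$ centres $z$ have a given value of $j$ in Lemma~\ref{lem:reg}. By \eqref{eq:eta}, the second term therefore has expectation at most
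\[
C\sum_{j=0}^dL^{d-j}\sum_{r\ge(1-5\eta)t}r^{2d}e^{-(1-\eta)(1+\theta/4)V_j(r)}\le Ce^{-ct^d}G(t).
\]
Together with Lemma~\ref{lem:iso}, this proves (i).

For (ii), let $E'(t)$ be the number of ordered pairs $(v,v')$ of opposite colours with $\rho_k(v)>t$ and $\rho_k(v')>\max\{t,|v-v'|/2\}$. Given the two positions, and once $v$ and $v'$ are not counted as neighbours, the two conditions concern independent samples. Integrating over the position of $v'$ gives $\EE[E'(t)]\le Ce^{-ct^d}\Lambda(t)$ for $t\le T$. We claim that
\begin{equation}\label{eq:sandwich}
\sS_p-\int_0^\infty E'(t)\,d(t^p)\le\sC_p\le\sum_{e\in F}|e|^p\le\sS_p+\int_0^\infty E(t)\,d(t^p).
\end{equation}
Only the first inequality needs an argument. In an optimal graph, let each point $v$ label its edges, in order of length, with $\rho_1(v),\dots,\rho_k(v)$. An edge $e$ with labels $a\le b$ has $|e|\ge b$. If $|e|\ge2b$, then $|e|^p\ge a^p+b^p$. Otherwise $|e|^p$ falls short of $a^p+b^p$ by at most $a^p$, and the endpoints of $e$ are counted in $E'(t)$ for all $t<a$. This proves \eqref{eq:sandwich}.

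Put $s_p=(p/(d\omega_d))^{1/d}$, and split the integrals at $s_p/2$ and $T$. By \eqref{eq:lowL} and $e^{1/d}<3/2$, the first range contributes in expectation at most
\begin{equation}\label{eq:short}
Cn(s_p/2)^p\le C(3/4)^ps_p^p\,\Lambda(s_p)\le C(3/4)^p\int_0^{s_p}\Lambda\,d(t^p).
\end{equation}
The integrands are nonincreasing and vanish beyond $\sqrt d\,L$. For $p\le n^{1/5}$, the last range thus contributes at most
\begin{equation}\label{eq:long}
C(\sqrt d\,L)^p\Lambda(T)\le e^{-cn^{1/4}}.
\end{equation}
On the middle range, $\EE[E(t)+E'(t)]\le Cp^{2-d}\Lambda(t)$. Since $\EE[\sS_p]\ge\int_0^\infty\Lambda\,d(t^p)\ge cn$, part (ii) follows.
\end{proof}

\section{The concentration thresholds}\label{sec:thr}

From now on $p=p_n\ge1$, and all limits are taken as $n\to\infty$. For $0\le j\le d$ define
\[
\chi=\frac1{\omega_{d-1}}\Bigl(\frac{d\omega_d}p\Bigr)^{1-1/d}\Bigl(\frac{2^p}n\Bigr)^{1/d},\qquad
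M_j=2n\,\omega_d^{-p/d}\,\Gamma\Bigl(k+\frac pd\Bigr)\binom dj2^{j^2/d}\chi^j .
\]
The term $M_j$ will be the contribution of the faces of codimension $j$ to the mean of $\sC_p=n^{p/d}\cC^p$. Define also $t_n$ by
\[
2^{2-d}\omega_dt_n^d=U_n:=\tfrac2d\log n+\alpha\log\bigl(\tfrac2d\log n\bigr)+\log a_d,
\]
where
\[
\alpha=k-1-\frac{(d-1)(d-2)}d,\qquad a_d=d(d-1)\Bigl(\frac{2^{1-2/d}\,\omega_d^{1-1/d}}{\omega_{d-1}}\Bigr)^{d-2}.
\]

\begin{theorem}[\textsc{Mean, typical value and limit laws}]\label{thm:asym}
Let $d\ge3$, $k\in\{1,2\}$ and $p\to\infty$.
\begin{enumerate}[label=\rm(\roman*),leftmargin=2.5em]
\item If $p\le n^{1/5}$, then $\EE[\sC_p]\sim M_0+\dots+M_d$.
\item If $\limsup p/\log n<2$, then $\sC_p/(M_0+\dots+M_{d-2})\to1$ in probability.
\item If $p/\log n\to\tau\in(2,\infty)$, then $\sC_p/t_n^p$ converges in law to the positive stable variable with Laplace transform $s\mapsto\exp(-\Gamma(1-2/\tau)s^{2/\tau})$.
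\item If $p/\log n\to\infty$, then $\frac{2\log n}p\log(\sC_p/t_n^p)$ converges in law to a standard Gumbel variable.
\end{enumerate}
\end{theorem}

\begin{theorem}[\textsc{Concentration thresholds}]\label{thm:thresholds}
Let $d\ge3$ and $k\in\{1,2\}$, and let $p=p_n\ge1$ be any sequence.
\begin{enumerate}[label=\rm(\roman*),leftmargin=2.5em]
\item In probability,
\[
\frac{\cC^p}{\EE[\cC^p]}-\frac{\sum_{j=0}^{d-2}\binom dj2^{j^2/d}\chi^j}{\sum_{j=0}^{d}\binom dj2^{j^2/d}\chi^j}\longrightarrow0 .
\]
In particular, $\cC^p/\EE[\cC^p]\to1$ in probability if and only if $2^p=o(n(\log n)^{d-1})$.
\item There are numbers $m_n$ such that $\cC^p/m_n\to1$ in probability if and only if $\limsup p/\log n\le2$.
\end{enumerate}
\end{theorem}

\subsection{Bounded exponents}
Theorem~\ref{thm:nn} is not precise enough when $p$ stays bounded, so this case needs its own argument.

\begin{lemma}\label{lem:bounded}
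If $p$ is bounded, then $\sC_p/\EE[\sC_p]\to1$ in probability.
\end{lemma}

\begin{proof}
With probability tending to one, $\sup W\le\log n$. Take two configurations with this property that differ in at most $m$ of their $2n$ points. Join a red point of the first to a red point of the second if their distance is at most $2\log n+1$. The isoperimetric inequality in the cube gives $|H^1|\ge(1+c/L)|H|$ for $|H|\le n/2$. Apply it to unions of the sets in Lemma~\ref{lem:ref}(ii). It follows that any $s\le n/2$ vertices on either side have at least $(1+c/L)s$ neighbours. Larger sets have at least as many neighbours as elements.

Every imperfect matching of this graph therefore has an augmenting path of length $O(L\log n)$. Indeed, follow alternating paths from a free vertex on each side. Unless a free vertex is found, the two reached sets grow by a factor $1+c/L$ every two steps until they have more than $n/2$ elements. They are then adjacent.

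Start from the identity on the common points and augment at most $m$ times. Do the same for the blue points. We obtain a colour-preserving bijection between the configurations that moves $O(mL\log n)$ points, each by $O(\log n)$. By Minkowski's inequality, the two values of $\sC_p^{1/p}$ differ by $O((mL\log n)^{1/p}\log n)$. For $m=\sqrt n\log n$ this is $o(n^{1/p})$, because $d\ge3$.

By the bounded differences inequality, two events whose probabilities are bounded below are at Hamming distance $O(\sqrt n)$. Hence $(\sC_p/n)^{1/p}$ minus its median tends to zero in probability. Finally, $\EE[\sC_p]\ge\frac12\EE[\sS_p]\ge cn$, and $(\sC_p/n)^2\le2\sC_{2p}/n$ has bounded mean by Theorem~\ref{thm:nn}. The lemma follows.
\end{proof}

\subsection{The most isolated points}
Write $I=I_k$. For $y\in\R$, define $t(y)$ by $V_{d-2}(t(y))=U_n+y$, so that $t(0)=t_n$. If $p/\log n\to\tau<\infty$, then
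\begin{equation}\label{eq:ty}
(t(y)/t_n)^p=(1+y/U_n)^{p/d}\to e^{\tau y/2}.
\end{equation}

\begin{lemma}\label{lem:ext}
The following hold.
\begin{enumerate}[label=\rm(\roman*),leftmargin=2.5em]
\item $\Lambda(t(y))\to e^{-y}$ for every $y$, and $\Lambda_{d-1}+\Lambda_d=o(\Lambda_{d-2})$ uniformly on $[1,t_n]$.
\item For every $\tau'>2$ and large $n$, $\Lambda(t)\le C(t_n/t)^{\tau'\log n}$ on $(0,t_n]$.
\item $\EE|I(t)-\Lambda(t)|\le o(1)\Lambda(t)+C\sqrt{\Lambda(t)}$ uniformly on $[1,T]$.
\item The points $V_{d-2}(\rho_k(v))-U_n$ converge in law, on every half-line $[y,\infty)$, to a Poisson process of intensity $e^{-y}dy$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) With $U=V_{d-2}(t)$ we have $\Lambda_{d-2}(t)=a_dL^2U^\alpha e^{-U}$, which tends to $e^{-y}$ at $t(y)$. At the same place $\Lambda_{d-i}=L^{i-2^{i-1}+o(1)}$, which tends to zero for $i\notin\{1,2\}$. Also $\Lambda_{d-1}\asymp t_n^{d(k-d)/2}\to0$. The ratios $\Lambda_{d-1}/\Lambda_{d-2}$ and $\Lambda_d/\Lambda_{d-2}$ are log-convex in $t$, and they tend to zero at $t=1$ and at $t=t_n$.

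(ii) Put $x=(t/t_n)^d$, so that the claimed bound is $CL^{\tau'\log(1/x)}$. For $x\le e^{-d/2}$ it follows from $\Lambda\le2n$. Let $x>e^{-d/2}$. If $i\le2$, then
\[
\Lambda_{d-i}(t)\le C\Lambda_{d-i}(t_n)e^{U_n(1-x)}\le Ce^{U_n\log(1/x)},
\]
and $U_n\le\tau'\log L$. If $i\ge3$, then $\Lambda_{d-i}(t)=L^{i-2^{i-1}x+o(1)}$, and maximising over $x$ gives $i-2^{i-1}x+2\log x\le(i-2)(1-2\log2)<0$.

(iii), (iv) Fix $m\ge2$. Let $1\le t\le T$ and $r_1,\dots,r_m\in[t,2t]$. We claim that the expected number of $m$--tuples of distinct points with $\rho_k(v_i)>r_i$ for all $i$ is
\begin{equation}\label{eq:mom}
(1+o(1))\prod_{i=1}^m\Lambda(r_i)+O_m\bigl(t^{-d}(\Lambda(t)+\Lambda(t)^{m-1})\bigr).
\end{equation}
The case $m=2$ gives (iii). The general case, with (i) and the method of factorial moments, gives (iv).

To prove \eqref{eq:mom}, fix the colours and positions of the tuple. For the upper bound we do not count its members as neighbours. The event then prescribes bounded numbers of points in regions of total volume $o(\sqrt n)$. Its probability is thus $1+o(1)$ times the probability for two independent Poisson processes.

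Link members of the same colour that are within distance $4t$ of each other. The Poisson probability factorises over the resulting clusters. Tuples made of singletons contribute at most the main term. Consider a cluster with at least two members. Let $x$ be its first member and $x'$ the one farthest from $x$, at distance $u$. The set $\{x,x'\}^t$ contains at most $2(k-1)$ points of the other colour. By Lemma~\ref{lem:vol}, this has probability at most
\[
Ct^{2d(k-1)}\exp\bigl(-V_{j(x)}(t)-c_mt^{d-1}(u+h(x))\bigr).
\]
By \eqref{eq:int}, the integral over the positions of the cluster is $O_m(t^{2d(k-1)-d(d-1)}G(t))$, which is $O_m(t^{-d}\Lambda(t))$. This proves the upper bound.

For the lower bound, keep only the tuples whose mutual distances all exceed $4t$. The part of the product integral that we omit is $O_m(t^de^{-ct^d}\Lambda(t)^{m-1})$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:asym} and \ref{thm:thresholds}}
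Put $\cE=E+E'+(k-1)I_1$. This function is nonincreasing and integer-valued. By \eqref{eq:sandwich}, Theorem~\ref{thm:nn} and Lemma~\ref{lem:iso},
\begin{equation}\label{eq:master}
\Bigl|\sC_p-\int_0^\infty I\,d(t^p)\Bigr|\le\int_0^\infty\cE\,d(t^p),\qquad
\EE[\cE(t)]\le C\min\{1,t^{-d}\}\Lambda(t)\quad(t\le T).
\end{equation}
In particular $\PP(\cE(t(y))=0)\to1$ for every fixed $y$. Passing to subsequences, we may assume that $p/\log n\to\tau\in[0,\infty]$.

\begin{proof}[Proof of Theorem~\ref{thm:asym}]
(i) By \eqref{eq:master}, \eqref{eq:short}, \eqref{eq:long} and Lemma~\ref{lem:iso},
\[
\EE[\sC_p]\sim\sum_{j=0}^d\int_{s_p/2}^T\Lambda_j\,d(t^p).
\]
In the variable $V_j(t)$, the measure $\Lambda_j\,d(t^p)$ is a multiple of the Gamma law of shape $\gamma_j=k-1+(p-(d-1)j)/d$. It therefore concentrates where $V_j(t)\sim p/d$, that is, where $t\sim2^{j/d}s_p$. Its total mass is
\[
2\binom dj\Bigl(\frac{2^j}{\omega_{d-1}}\Bigr)^jL^{d-j}\Bigl(\frac{2^j}{\omega_d}\Bigr)^{(p-(d-1)j)/d}\,\frac pd\,\Gamma(\gamma_j)\sim M_j .
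\]

(ii) We show first that, for every $\tau\le2$,
\begin{equation}\label{eq:lln}
\sC_p/\mu_n\to1\text{ in probability},\qquad\text{where }\mu_n=\int_0^{t_n}\Lambda\,d(t^p).
\end{equation}
We have $\mu_n/t_n^p\to\infty$. For $\tau<2$ this follows from $\mu_n\ge t(-y)^p\Lambda(t(-y))\sim e^{(1-\tau/2)y}t_n^p$, valid for every $y>0$. For $\tau=2$, \eqref{eq:ty} and Fatou's lemma bound the lower limit from below by $\int_{-\infty}^0e^{-y}\,d(e^y)=\infty$.

Fix $y>0$, and compare the integrals in \eqref{eq:master} with $\mu_n$ on four ranges. With probability at least $1-e^{-y}-o(1)$, both $I$ and $\cE$ vanish beyond $t(y)$. The range $[t(-y),t(y)]$ contributes $O_y(t_n^p)=o(\mu_n)$ in expectation. So does the range $[0,s_p/2]$, by \eqref{eq:short} and $s_p\le t_n$. On $[s_p/2,t(-y)]$, Lemma~\ref{lem:ext} gives
\[
\EE|I-\Lambda|+\EE[\cE]\le(o(1)+Ce^{-y/2})\Lambda .
\]
Letting $y\to\infty$ proves \eqref{eq:lln}.

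Now let $\tau<2$. For $j\le d-2$ we have $V_j(t_n)\ge U_n\sim\frac2d\log n$, so asymptotically all the mass of $\Lambda_j\,d(t^p)$ lies in $[s_p/2,t_n]$. The other two terms are negligible on this interval by Lemma~\ref{lem:ext}(i). Hence $\mu_n\sim M_0+\dots+M_{d-2}$.

(iii) Fix $\tau'\in(2,\tau)$ and put $q=\tau'\log n$. For $y>0$, Lemma~\ref{lem:ext}(ii) gives
\begin{equation}\label{eq:low}
\EE\int_0^{t(-y)}(I+\cE)\,d(t^p)\le C\frac p{p-q}\,t_n^q\,t(-y)^{p-q}.
\end{equation}
After division by $t_n^p$, the right side has upper limit $O(e^{-(\tau-\tau')y/2})$. Beyond $t(-y)$, the function $\cE$ vanishes with probability tending to one. By Lemma~\ref{lem:ext}(iv) and \eqref{eq:ty},
\[
t_n^{-p}\int_{t(-y)}^\infty I\,d(t^p)\longrightarrow\sum_i\bigl(e^{\tau y_i/2}-e^{-\tau y/2}\bigr)_+
\]
in law, where the $y_i$ are the points of the Poisson process. Letting $y\to\infty$, we find that $\sC_p/t_n^p$ converges in law to $\sum_ie^{\tau y_i/2}$. Campbell's formula gives the stated Laplace transform.

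(iv) Let $\rho=\max_v\rho_k(v)$, so that $\sC_p\ge\rho^p$. With probability tending to $1-\exp(-e^y)$, we have $\rho>t(-y)$ and $\cE(t(-y))=0$. On this event
\[
\sC_p/\rho^p\le I(t(-y))+t(-y)^{-p}\int_0^{t(-y)}(I+\cE)\,d(t^p).
\]
The right side has bounded mean, by \eqref{eq:low} with $\tau'=3$. So $\log(\sC_p/\rho^p)$ is tight. By Lemma~\ref{lem:ext}(iv), $2\log n\cdot\log(\rho/t_n)$ converges in law to $\max_iy_i$, which is a standard Gumbel variable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thresholds}]
We may assume that $p$ is bounded or tends to infinity. If it is bounded, then $\chi\to0$ and Lemma~\ref{lem:bounded} gives both assertions. Let $p\to\infty$.

(i) For $\tau<2$, combine parts (i) and (ii) of Theorem~\ref{thm:asym}. For $\tau\ge2$ we have $\chi\to\infty$, because $2\log2>1$. We must then show that $\sC_p/\EE[\sC_p]\to0$. With probability tending to one, $I$ and $\cE$ vanish beyond $t'=2^{1/d}t_n$.

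Suppose $p\le n^{1/5}$. Then $\EE[\sC_p]\sim M_d$, and $M_j=o(M_d)$ for $j<d$. Moreover $V_d(t')\sim\frac1d\log n$ is at most $(\frac12+o(1))p/d$, so $[0,t']$ carries a vanishing fraction of the mass of $\Lambda_d\,d(t^p)$. Hence $\int_0^{t'}\Lambda\,d(t^p)=o(M_d)$, and the claim follows from \eqref{eq:master} and Markov's inequality.

Suppose $p>n^{1/5}$. With probability tending to one, all edges of $F$ are shorter than $2t_n$, so that $\sC_p\le2n(2t_n)^p$. On the other hand, \eqref{eq:lowL} gives
\[
\EE[\sC_p]\ge(3t_n)^p\,\Lambda(3t_n)/(2n)\ge(3t_n)^pn^{-C}.
\]
The claim follows in this case too.

The deterministic ratio in (i) tends to one exactly when $\chi\to0$, that is, when $2^p=o(np^{d-1})$. This is equivalent to $2^p=o(n(\log n)^{d-1})$. Indeed, both conditions hold for $p\le\log n$, both fail for $p\ge2\log n$, and they agree in between.

(ii) If $\limsup p/\log n\le2$, take for $m_n$ a median of $\cC^p$, and apply \eqref{eq:lln} or Lemma~\ref{lem:bounded} along subsequences. Otherwise some subsequence has $\tau>2$. The limit laws in Theorem~\ref{thm:asym}(iii) and (iv) are not degenerate, so no deterministic sequence is equivalent to the cost.
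\end{proof}

\end{document}
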